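# A Short Convergence Proof for the Second-Order Multiplier Iteration Based on Nonlinear Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inequality constrained problems satisfying linear independence, strict complementarity, and the second-order sufficient condition. We give a short, self-contained proof of Ren's superlinear estimate, and of the quadratic estimate for Lipschitz Hessians, for the second-order multiplier iteration on the active constraints. For the two-stage form of the iteration the estimates hold for all large penalty parameters, under a lower bound on the active multipliers that is the original one whenever the rescaling function $\psi$ has unbounded derivative. For the dual Newton form they hold for large penalty parameters in a bounded interval, the quadratic one when $\psi''$ is also Lipschitz near zero. Examples show that the estimates fail, or the iteration is undefined, without these restrictions.

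## 1. Introduction

Multiplier methods go back to Hestenes [1] and Powell [2]. For the quadratic augmented Lagrangian, Bertsekas [3, 4] analyzed Newton's method on the dual function by splitting it into a first-order update and a Newton step for the Kuhn-Tucker system. Chen, Zhu, and Zhao [5] studied a second-order method for conic programs with a fixed penalty parameter.

The problem treated here is

$$\text{minimize } f_0(x)\quad\text{subject to } f_i(x)\ge 0,\quad i=1,\dots,m,\qquad x\in\mathbb R^n. \tag{INP}$$

Polyak [6], Polyak and Teboulle [7], and Ren and Zhang [8] studied nonlinear Lagrangians of the form

$$H(x,u,k)=f_0(x)-k^{-1}\sum_{i=1}^m u_i\,\psi(kf_i(x)).$$

The first-order iteration computes a local minimizer $x=x(u,k)$ of $H(\cdot,u,k)$ and replaces $u$ by

$$\tilde u_i=u_i\,\psi'(kf_i(x)),\qquad i=1,\dots,m. \tag{1}$$

The main result of Ren [9, Proposition 5] concerns the point $(\hat x,\hat u)$ produced by a second-order step. It asserts that, for any $\gamma>0$, all $k\ge k_0$, and $k^{-1}\|u-u^*\|$ small,

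$$\|(\hat x,\hat u)-(x^*,u^*)\|\le\gamma k^{-1}\|u-u^*\|, \tag{2}$$

and that, if the Hessians of the $f_i$ are Lipschitz continuous,

$$\|(\hat x,\hat u)-(x^*,u^*)\|\le\gamma_1k^{-2}\|u-u^*\|^2. \tag{3}$$

In [9] the step is described both as a *dual Newton step* and as a *two-stage step*. The two are identified there under the hypothesis $(\psi_+'-I)^2=0$, which holds only when every active constraint vanishes at $x(u,k)$. In general they differ, so we treat both, assuming (a)–(f) and (H1)–(H4) below.

* For the two-stage step, which is the one estimated in the proof in [9], we prove (2) and (3) for all $k\ge k_0$.
* For the dual Newton step we prove them on every interval $k_0\le k\le k_1$, with $\psi''$ Lipschitz near $0$ for (3). Without these restrictions the assertion is false (Example 5). Proposition 6 gives the sharp substitute for unbounded $k$.

Both steps act on the constraints active at $x^*$. If $\psi'$ is bounded and $k$ is unbounded, the lower bound on the active multipliers must also satisfy (4), since otherwise $H$ may have no stationary point.

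The proof in [9] quotes a first-order estimate from [8], differentiates the dual function twice, transforms one Newton system into another, and quotes a convergence theorem from [4]. The customary proofs of the first-order estimate [4, 6] in turn use an implicit function theorem over a compact parameter set and positive definiteness of $\nabla_x^2H$. We instead minimize $H$ on a box in which the active constraints are coordinates. One scalar inequality then gives both the existence of the minimizer and its error bound, and one Newton identity handles both steps. No result of [8] or [9] is used.

Several ingredients are borrowed. The two-stage idea is due to Bertsekas. The form of the first-order estimate, and the view of $H$ as the ordinary Lagrangian of a rescaled problem, come from [4, 6]. Using constraints as coordinates is classical [10], absorbing a term of order $k^{-1}$ is familiar from the analysis of augmented Lagrangians [4, 11], and Lemma 3 is the textbook Newton argument.

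Throughout, $\|\cdot\|$ is the maximum norm, $|\cdot|$ is the Euclidean norm, and $S(x^*,\varepsilon)=\{x:\|x-x^*\|\le\varepsilon\}$. The subscripts $+$ and $-$ select the components $1,\dots,r$ and $r+1,\dots,m$, respectively.

## 2. Preliminaries

Let $L(x,u)=f_0(x)-\sum_iu_if_i(x)$, and put

$$A=(\nabla f_1(x^*),\dots,\nabla f_r(x^*)),\qquad M=\nabla_x^2L(x^*,u^*).$$

The following assumptions, taken from [9], are in force throughout.

(a) $f_0,\dots,f_m$ are twice continuously differentiable.

(b) $f_i(x^*)=0$ for $i\le r$, and $f_j(x^*)>0$ for $j>r$.

(c) $\nabla_xL(x^*,u^*)=0$ and $u_-^*=0$.

(d) $u_i^*>0$ for $i\le r$.

(e) $A$ has rank $r$.

(f) $d^TMd>0$ whenever $d\ne0$ and $A^Td=0$.

The function $\psi$ is twice continuously differentiable on $(b,\infty)$, where $-\infty\le b<0$, and satisfies:

(H1) $\psi(0)=0$;

(H2) $\psi'>0$ and $\psi'(0)=1$;

(H3) $\psi''<0$;

(H4) $\sup_{t>0}t\psi'(t)<\infty$.

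Condition (H4) is the requirement in [9] that $k\psi'(kt)$ be bounded for large $k$, read for fixed $t>0$ (at $t=0$ that expression equals $k$). We set $H=+\infty$ if some $kf_i(x)\le b$.

Fix $\tau\in(b,0)$ and numbers $\eta_i\in(0,u_i^*)$ with

$$\eta_i\,\psi'(\tau)>u_i^*,\qquad i\le r. \tag{4}$$

Such numbers exist because $\psi'(\tau)>1$. Define

$$D(\delta)=\{(u,k):\ k\ge k_0,\ u\ge0,\ \|u-u^*\|\le\delta k,\ u_i\ge\eta_i\text{ for } i\le r\}.$$

The domain in [9] is this set with all $\eta_i$ equal to a given $\varepsilon\in(0,\min_{i\le r}u_i^*)$. If $\psi'$ is unbounded, as for $\log(1+t)$, $t/(1+t)$, and $1-e^{-t}$, every such $\varepsilon$ satisfies (4) for a suitable $\tau$. For arbitrary $\psi$, the two domains agree on $k\le k_1$ once $\delta$ is small, because the lower bounds are then redundant.

**Lemma 1.** *There is a constant $C$ such that, whenever $u_i\ge0$ and $kf_i(x)\ge\tau$, the multiplier (1) satisfies*

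$$\tilde u_i\,|f_i(x)|\le Ck^{-1}|u_i-\tilde u_i|. \tag{5}$$

*If $f_i(x)\ge0$, the right-hand side is at most $Cu_i/k$.*

*Proof.* The function $t\psi'(t)/(1-\psi'(t))$ is continuous on $[\tau,\infty)$ when given the value $-1/\psi''(0)$ at $0$. It is bounded on $[1,\infty)$ by (H3) and (H4). Hence $|t|\psi'(t)\le C|1-\psi'(t)|$ for $t\ge\tau$. Put $t=kf_i(x)$ and multiply by $u_i/k$. If $t\ge0$, then $0\le\tilde u_i\le u_i$, which gives the last claim. ∎

**Theorem 2.** *There are $\varepsilon_1,k_0,\delta,c>0$ such that, for every $(u,k)\in D(\delta)$, the function $H(\cdot,u,k)$ attains its minimum on $S(x^*,\varepsilon_1)$. Every minimizer $x$ is an interior point and satisfies*

$$\|(x,\tilde u)-(x^*,u^*)\|\le ck^{-1}\|u-u^*\|. \tag{6}$$

*Proof.* Write $e=k^{-1}\|u-u^*\|\le\delta$. The constants denoted by $C$, or implied by $O(\cdot)$, do not depend on $u,k,k_0,\delta$.

*Step 1: coordinates.* Let the columns of $Z$ be an orthonormal basis of $\ker A^T$. By (e) and the inverse function theorem,

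$$y=f_+(x),\qquad w=Z^T(x-x^*)$$

are $C^2$ coordinates near $x^*$, with $\partial x/\partial w=Z$ at the origin. Let $\varphi(y,w)$ be $f_0$ in these coordinates. Since $L(\cdot,u^*)=\varphi-y^Tu_+^*$ has a critical point at the origin,

$$\nabla_y\varphi(0,0)=u_+^*,\qquad\nabla_w\varphi(0,0)=0,\qquad\nabla_w^2\varphi(0,0)=Z^TMZ\succ0.$$

Choose $\kappa>0$ with $3\kappa\le u_i^*$ and $u_i^*+2\kappa<\eta_i\psi'(\tau)$ for $i\le r$. Then choose $\rho,\mu>0$ so that, on the box $Q=\{\|y\|\le\rho,\ |w|\le\rho\}$,

$$|\partial\varphi/\partial y_i-u_i^*|\le\kappa\ \ (i\le r),\qquad\nabla_w^2\varphi\succeq\mu I,\qquad f_j\ge\mu\ \ (j>r).$$

For $j>r$, Lemma 1 gives $\tilde u_j\le Cu_j/k\le Ce$ on $Q$. Therefore, at the points of $Q$ where $H$ is finite,

$$\frac{\partial H}{\partial y_i}=\frac{\partial\varphi}{\partial y_i}-\tilde u_i+O(e),\qquad\nabla_wH=\nabla_w\varphi+O(e). \tag{7}$$

Take $\delta$ so small that these error terms are at most $\kappa$, and take $k_0\ge|\tau|/\rho$.

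*Step 2: existence.* If $b<ky_i\le\tau$, then $\tilde u_i\ge\eta_i\psi'(\tau)>u_i^*+2\kappa$, so $\partial H/\partial y_i<0$. If $y_i=\rho$, Lemma 1 gives

$$\tilde u_i\le Cu_i/k\le C(\delta+k_0^{-1})<\kappa$$

for small $\delta$ and large $k_0$, so $\partial H/\partial y_i>0$.

By the first fact, minimizing $H$ over $Q$ reduces to minimizing it over the compact part where all $y_i\ge\tau/k$. Thus a minimizer exists. By both facts, every minimizer has $\tau/k<y_i<\rho$, and hence $\partial H/\partial y_i=0$, for all $i\le r$.

*Step 3: the estimate.* Let $(y,w)$ be a minimizer over $Q$. From $\partial H/\partial y_i=0$, (7), and $\tilde u_-=O(e)$ we get $\tilde u_i\ge u_i^*-2\kappa\ge\kappa$ for $i\le r$, and

$$\|\tilde u-u^*\|\le C(\|y\|+|w|+e). \tag{8}$$

Moving $w$ toward $0$ stays in $Q$, so $w^T\nabla_wH(y,w)\le0$. By (7),

$$\mu|w|^2\le w^T\nabla_w\varphi(0,w)\le w^T\nabla_wH(y,w)+C(\|y\|+e)|w|,$$

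and therefore

$$|w|\le C(\|y\|+e). \tag{9}$$

Finally, (5) and $\tilde u_i\ge\kappa$ give

$$\|y\|\le Ck^{-1}\|u-\tilde u\|\le C\big(e+k^{-1}\|\tilde u-u^*\|\big). \tag{10}$$

Combining (8)–(10) yields $\|\tilde u-u^*\|\le C(e+k^{-1}\|\tilde u-u^*\|)$. For $k_0\ge2C$ the last term can be absorbed, so $\|\tilde u-u^*\|=O(e)$. Then (10) and (9) give $\|y\|+|w|=O(e)$, which proves (6) for minimizers over $Q$.

Choose $\varepsilon_1$ so that $S(x^*,\varepsilon_1)$ lies in the neighborhood described by $Q$, and reduce $\delta$ so that $c\delta<\varepsilon_1$. All minimizers over $Q$ then lie in the interior of $S(x^*,\varepsilon_1)$, so they are exactly the minimizers over this ball. ∎

## 3. The Second-Order Multiplier Iteration

Let $x=x(u,k)$ be any minimizer from Theorem 2. For small $\delta$, (6) shows that the active set can be computed as $\{1,\dots,r\}=\{i:\tilde u_i>f_i(x)\}$. We use this set in place of the sign rule in [9, (27)], which returns the empty set at $(x^*,u^*)$.

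For $i\le r$ put $g_i^\lambda=\lambda^{-1}\psi(\lambda f_i)$ if $\lambda>0$, and $g_i^0=f_i$. For $z=(\xi,v)\in\mathbb R^n\times\mathbb R^r$ define

$$F_\lambda(z)=\begin{pmatrix}\nabla f_0(\xi)-\sum_{i\le r}v_i\nabla g_i^\lambda(\xi)\\ \big(g_i^\lambda(\xi)\big)_{i\le r}\end{pmatrix},\qquad N_\lambda(z)=z-F_\lambda'(z)^{-1}F_\lambda(z).$$

Thus $N_\lambda$ is one Newton step for the Kuhn-Tucker equations of the rescaled active constraints. Both forms of the iteration set $\hat u_-=0$. The remaining components are given by

$$(\hat x,\hat u_+)=N_0(x,\tilde u_+)\qquad\text{(two-stage step)}, \tag{11}$$

$$(\hat x,\hat u_+)=N_k(x,u_+)\qquad\text{(dual Newton step)}. \tag{12}$$

Step (11) is [9, (50)–(51)], and step (12) is [9, (31), (37)]. Put $z^*=(x^*,u_+^*)$.

**Lemma 3.** *Let $k_1\ge0$. There is a nondecreasing function $\omega$, with $\omega(s)\to0$ as $s\to0$, such that for all $\lambda\in[0,k_1]$ and all $z$ in a fixed neighborhood of $z^*$, the inverse $F_\lambda'(z)^{-1}$ exists, is uniformly bounded, and*

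$$\|N_\lambda(z)-z^*\|\le\omega(\|z-z^*\|)\,\|z-z^*\|.$$

*One can take $\omega(s)=Cs$ if the $\nabla^2f_i$ are Lipschitz near $x^*$ and either $k_1=0$ or $\psi''$ is Lipschitz near $0$.*

*Proof.* For all $\lambda\ge0$,

$$\nabla g_i^\lambda=\psi'(\lambda f_i)\nabla f_i,\qquad\nabla^2g_i^\lambda=\psi'(\lambda f_i)\nabla^2f_i+\lambda\psi''(\lambda f_i)\nabla f_i\nabla f_i^T.$$

Hence $F_\lambda'(z)$ is jointly continuous for $\lambda\in[0,k_1]$ and $z$ near $z^*$. Under the additional hypotheses it is Lipschitz in $z$, uniformly in $\lambda$. Moreover $F_\lambda(z^*)=0$ and

$$F_\lambda'(z^*)=\begin{pmatrix}M-\lambda\psi''(0)A\operatorname{diag}(u_+^*)A^T&-A\\A^T&0\end{pmatrix}.$$

A null vector $(d,p)$ of this matrix satisfies $A^Td=0$ and $Md=Ap$. Then $d^TMd=0$, so $d=0$ by (f) and $p=0$ by (e). By compactness of $[0,k_1]$, the inverses exist and are uniformly bounded near $z^*$. Both assertions now follow from the identity

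$$N_\lambda(z)-z^*=F_\lambda'(z)^{-1}\int_0^1\big[F_\lambda'(z)-F_\lambda'(z^*+\theta(z-z^*))\big](z-z^*)\,d\theta$$

and the uniform, respectively Lipschitz, continuity of $F_\lambda'$. ∎

We can now prove the main result.

**Proposition 4.** *Assume (a)–(f), (H1)–(H4), and (4). Let $k_0,\delta$ be as in Theorem 2, and let $\gamma>0$.*

(i) *There is $\delta_1\in(0,\delta]$ such that, for all $(u,k)\in D(\delta_1)$, the two-stage step (11) is well defined and satisfies (2). If the $\nabla^2f_i$ are Lipschitz near $x^*$, there is $\gamma_1$ such that (3) holds on $D(\delta_1)$.*

(ii) *For every $k_1>k_0$ there is $\delta_1\in(0,\delta]$ such that, for all $(u,k)\in D(\delta_1)$ with $k\le k_1$, the dual Newton step (12) is well defined and satisfies (2). If the $\nabla^2f_i$ are Lipschitz near $x^*$ and $\psi''$ is Lipschitz near $0$, there is $\gamma_1$ such that (3) holds on the same set.*

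*Proof.* Let $e=k^{-1}\|u-u^*\|\le\delta_1$. By (6), the Newton step starts within distance $c'e$ of $z^*$, where $c'=c$ in (i) and $c'=\max\{c,k_1\}$ in (ii). Apply Lemma 3, with $k_1=0$ in (i). Since $\hat u_-=u_-^*=0$, for small $\delta_1$ we obtain

$$\|(\hat x,\hat u)-(x^*,u^*)\|\le c'\,\omega(c'e)\,e.$$

Choosing $\delta_1$ with $c'\omega(c'\delta_1)\le\gamma$ gives (2). If $\omega(s)=Cs$, we get (3) with $\gamma_1=Cc'^2$. ∎

For $\gamma=k_0/2$, each step at least halves $\|u-u^*\|$ and maps the nonnegative vectors of a small ball about $u^*$ to nonnegative vectors of that ball. So for starting multipliers $u^0\ge0$ near $u^*$, and penalty parameters in the stated ranges, the multipliers converge Q-superlinearly. Under the Lipschitz hypotheses they converge Q-quadratically.

*Remark.* If $u_-=0$, as is the case after one step, the first block of $F_k(x,u_+)$ is $\nabla_xH=0$. Eliminating $\hat x$ from (12) then gives the formula of [9, (53)–(54)] on the active constraints:

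$$\hat u_+=u_+-k^{-1}B_k^{-1}\psi(kf_+(x)),\qquad B_k=G^T(\nabla_x^2H)^{-1}G, \tag{13}$$

where $G$ has columns $\psi'(kf_i(x))\nabla f_i(x)$, $i\le r$. The inverses exist in the setting of (ii) for large $k_0$ and small $\delta_1$. This follows by continuity from Debreu's lemma [12], which says that (f) makes $M+sAA^T$ positive definite for all large $s$.

The proof of the main result is complete. The rest of the section shows that its restrictions are needed and determines what holds for (12) when $k$ is unbounded.

**Example 5.** In (A)–(C) let $n=m=1$ and $f_0(x)=f_1(x)=x$, so that $x^*=0$, $u^*=1$, and (a)–(f) hold. With $t=kx(u,k)$, stationarity reads $u\psi'(t)=1$, and (12) or (13) gives

$$\hat u=u+u\,\psi(t)\psi''(t)/\psi'(t)^2.$$

(A) *The bound $k\le k_1$ in (ii) is needed.* For $\psi(t)=\log(1+t)$ we have $t=u-1$ and

$$k\hat x=\hat u-1=u-1-u\log u.$$

The pair $(2,k)$ lies in $D(\delta_1)$ for all large $k$, and $\hat u-1=1-2\log2\ne0$. The right-hand sides of (2) and (3) tend to $0$ as $k\to\infty$. Both estimates therefore fail, whatever $k_0,\delta_1,\gamma,\gamma_1$ are chosen.

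(B) *Continuity of $\psi''$ does not suffice for (3) in (ii).* Let $\psi(0)=0$ and $\psi'(t)=\exp(-t-\tfrac23t|t|^{1/2})$. Then (H1)–(H4) hold, and as $t\downarrow0$,

$$u-1=t+\tfrac23t^{3/2}+O(t^2),\qquad\hat u-1=-\tfrac13t^{3/2}+O(t^2).$$

Thus (3) fails even for fixed $k$.

(C) *Condition (4) is needed.* Suppose that $\psi'$ is bounded, for instance $\psi'(t)=2/(1+e^t)$, and that $0<\eta_1\le1/\sup\psi'$. Then $(\eta_1,k)\in D(\delta)$ for large $k$, but $\partial_xH(x,\eta_1,k)>0$ everywhere. There is no stationary point.

(D) *Inactive constraints must be left out of (13).* Let $f_0(x)=x^2/2$ and $f_1(x)=1+x$. If the constraint is included, (13) sends $u=u^*=0$ to $-\psi(k)/(k\psi'(k)^2)\ne0$.

**Proposition 6.** *Assume (a)–(f) and (H1)–(H4), and let $u\ge0$ and $E=\|u-u^*\|\to0$. Uniformly in $k\ge k_0$, the dual Newton step (12) is well defined for small $E$, and*

$$k\|\hat x-x^*\|+\|\hat u-u^*\|=o(E).$$

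*Under the Lipschitz hypotheses of Proposition 4(ii), the right-hand side is $O(E^2)$.*

*Proof.* For small $E$ we have $(u,k)\in D(\delta)$ for all $k\ge k_0$. For $i\le r$, (6) gives $t_i=kf_i(x)=O(E)$. Write $\psi_i,\psi_i',\psi_i''$ for the values at $t_i$, and put

$$a_i=\frac{\psi_i\psi_i''}{(\psi_i')^2}=O(E),\qquad q_i=k^{-1}\Big(t_i-\frac{\psi_i}{\psi_i'}\Big)=O(E^2/k),\qquad v_i=\psi_i'\hat u_i-a_i\tilde u_i.$$

The second block of the linear system defining (12) says that $\nabla f_i(x)^T(\hat x-x)=-\psi_i/(k\psi_i')$. Insert this into the terms of the first block that contain $\psi_i''$. With $z=(x,\tilde u_+)$, the system becomes the equivalent one

$$F_0'(z)\big((\hat x,v)-z\big)=-F_0(z)+(0,q).$$

By Lemma 3 it is uniquely solvable, and $(\hat x,v)=N_0(z)+O(E^2/k)$. By (6) and Lemma 3 again, $k\|(\hat x,v)-z^*\|$ is $o(E)$, and is $O(E^2)$ in the Lipschitz case. Finally,

$$\psi_i'(\hat u_i-u_i^*)=(v_i-u_i^*)+a_i(\tilde u_i-u_i^*)+u_i^*(1-\psi_i'+a_i).$$

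Here $\psi_i'\to1$, the middle term is $O(E^2)$, and

$$1-\psi_i'+a_i=\int_0^{t_i}\big(\psi''(t_i)-\psi''(s)\big)\,ds+O(t_i^2).$$

This is $o(E)$, and is $O(E^2)$ when $\psi''$ is Lipschitz near $0$. ∎

By Example 5(A), the dependence on $k$ in Proposition 6 cannot be improved for either $\hat x$ or $\hat u$.
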